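# Horizon-Free Equilibrium Learning without the Curse of Multiagency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of episodes needed to learn an equilibrium of a time-homogeneous general-sum Markov game with $m$ players, $S$ states, $A$ actions per player, horizon $H$, and total reward at most $1$. We give an algorithmic framework that explores the game on behalf of a plug-in solver. With a solver based on threats, it learns an $\varepsilon$-correlated equilibrium from $\mathrm{poly}(S,m,A,1/\varepsilon,\log H)$ episodes. To our knowledge, this is the first guarantee for general-sum games that is both (nearly) horizon-free and polynomial in the number of players.

The learned policy depends on the history, and this is necessary. For every $\gamma>0$, learning even a coarse correlated equilibrium in Markov policies requires $\min\{H^{1-\gamma},2^{\Omega(m)}\}$ episodes. A second solver nearly matches this bound with $\min\{H,A^m\}\cdot\mathrm{poly}(S,m,A,1/\varepsilon,\log H)$ episodes. The lower bound rests on a quitting game in which every approximate Markov equilibrium oscillates at a prescribed frequency.

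## 1 Introduction

Markov games are the standard model of multi-agent reinforcement learning (RL). Two quantities can make them expensive to learn: the horizon $H$ and the number $A^m$ of joint actions.

For a single agent, the horizon is almost free. Jiang and Agarwal (2018) asked whether the number of episodes must grow polynomially with $H$ when the total reward is at most $1$. For time-homogeneous Markov decision processes (MDPs), a polylogarithmic dependence suffices (Wang et al., 2020; Zhang et al., 2021).

The factor $A^m$, known as the *curse of multiagency*, can also be removed. V-learning finds correlated equilibria (CE) and coarse correlated equilibria (CCE) with a number of episodes polynomial in $A$ (Jin et al., 2021; Song et al., 2022; Mao and Başar, 2022). Later algorithms do so with Markov policies (Daskalakis et al., 2023; Cui et al., 2023; Wang et al., 2023).

The two techniques conflict. Horizon-free algorithms share one transition estimate among all steps, which calls for an estimate per joint action. Curse-free algorithms sample each step's stage game separately. Even when every reward is at most $1/H$, the CCE bound of V-learning scales with $H^3$, and those of Cui et al. and Wang et al. with $H^4$. Three questions arise.

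① Can both costs be removed at once? ② Can this be done with Markov policies? ③ If not, what is the price of the Markov restriction?

We answer ① positively and ② negatively, and we determine the exponent of $H$ in ③.

### 1.1 Main contributions and technical novelties

• **A horizon-free and curse-free algorithm.** Theorem 1 learns a CE, and hence a CCE, from $\mathrm{poly}(S,m,A,1/\varepsilon,\log H)$ episodes. Deviations are deterred by punishment. The best punishment may hide among exponentially many joint actions, so we do not try to learn it. We search instead for values that known punishments can enforce and that obedient play can deliver. Each failed guess eliminates an inverse-polynomial fraction of the candidates. A random clock reduces the $H$ steps to $\mathrm{poly}(S,m,1/\varepsilon,\log H)$ stages.

• **Exploration that does not depend on the number of actions.** Our framework tracks progress on pairs of states. It learns how to return to a state, and then samples any requested action distribution there as often as any policy could need. It also gives a curse-free bound for Markov CE that is linear in $H$ up to logarithms (Theorem 2).

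• **A lower bound for Markov policies.** Theorem 3 shows that this exponent of $H$ is optimal among curse-free algorithms. A few oscillators with different frequencies turn the step number into one of many contexts. Each context poses an independent guessing problem.

## 2 Related Works

**Horizon-free RL.** Li et al. (2021), Zhang et al. (2022) and Zhou et al. (2026) remove even the logarithmic dependence on $H$ for MDPs. Collecting samples by repeatedly returning to a state appears in the first two of these works. Zhou et al. (2023) treat latent MDPs, where policies depend on the history. We use two of their design patterns: rerunning a plug-in solver when a count doubles, and hard instances that encode a context with few states before posing a guessing problem. All these upper bounds are polynomial in the number of actions, which is $A^m$ here.

**Learning in Markov games.** Liu et al. (2021) give model-based bounds that scale with $A^m$. The curse-free results above allow time-inhomogeneous games and are polynomial in $H$. Chen et al. (2026) survey the area.

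**Equilibria and fixed points.** Our stage routine is the "ellipsoid against hope" method of Papadimitriou and Roughgarden (2008), run with centroids. Solan and Vieille (2002a) prove the existence of CE in stochastic games by combining stage equilibria with threats. Our elimination rule uses the balanced points of Chen et al. (2024), here for operators that change during the search. Replacing a deadline by a sum of memoryless stages is a device of Carr (1998). Quitting games with cyclic equilibria are due to Flesch et al. (1997) and Solan and Vieille (2002b). We need a game that also forces the speed of the cycle.

## 3 Problem Setup

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x^\pm=\max\{\pm x,0\}$. Inequalities between vectors are coordinatewise. $\widetilde O$ hides factors polylogarithmic in $S,m,A,H,1/\varepsilon,1/\delta$. Throughout, $\varepsilon,\delta\in(0,1)$ and
$$L=\lfloor\log_2H\rfloor+1,\qquad \eta=\varepsilon^2/6 .$$

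### 3.1 Markov game

The state set $\mathcal S$ has size $S$. An episode starts from a fixed state and has $H$ steps. At state $s$ the players choose $a\in[A]^m$. A reward vector $r\in[0,1]^m$ and a next state are then drawn from an unknown law $P(\cdot\mid s,a)$ that does not depend on the step.

**Conditions on rewards.** Under every policy, each player's total reward is at most $1$ almost surely.

### 3.2 Policies and deviations

We use general correlated policies, as in Song et al. (2022). A *policy* recommends a joint action as a function of a shared random seed and the history of states and joint actions. It is *Markov* if the recommendation is drawn afresh from a law that depends only on the step and the state.

A *deviation* of player $i$ chooses its action from the observed history and its own recommendations, including the current one. The other players obey. The deviation is *coarse* if it ignores the recommendations. A policy is an $\varepsilon$-CE if no deviation raises the deviator's expected total reward by more than $\varepsilon$. It is an $\varepsilon$-CCE if this holds for coarse deviations.

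### 3.3 Performance measure

A centralized learner controls all players, observes states and rewards, and finally outputs a policy. We count episodes and do not restrict computation.

## 4 Main Algorithms and Results

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 combined with Algorithm 3 outputs an $\varepsilon$-CE. It uses $\mathrm{poly}(S,m,A,1/\varepsilon,\log H,\log(1/\delta))$ episodes.*

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 1 combined with Algorithm 2 outputs a Markov $\varepsilon$-CE. It uses $\widetilde O(\min\{Hm^2A^3,\ mA^m\}\,S^{12}/\varepsilon^6)$ episodes.*

The proofs are in Appendix B. The degree of the polynomial in Theorem 1 is large, and we have not optimized it.

**Algorithm framework.** A *query* is a triple $e=(s,i,\nu)$ of a state, a player and a law on joint actions. To execute it at $s$, play $a\sim\nu$, observe $(r,s')$, and toss a coin $c\sim\mathrm{Bernoulli}(\varepsilon r_i)$. Let $P_e$ be the law of the outcome $(s',c)$.

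A *solver* adaptively makes queries, receives estimates $\widehat P_e$, and outputs a policy. It queries every state at least once, and makes at most $Q$ queries whatever the answers are. A repeated query gets the stored answer.

A *strategy* $\sigma$ chooses at each step one of the solver's queries at the current state, as a function of past outcomes. Its trajectory has law $\mathbb P^\sigma$ under the $P_e$ and $\widehat{\mathbb P}^\sigma$ under the $\widehat P_e$.

For powers of two $T,n\le H$, we define two kinds of *milestones*:

- $\mathsf{Reach}(s,T)$: state $s$ is visited with at least $T$ steps left to play.
- $\mathsf{Count}(s,s',n)$: the transition $s\to s'$ occurs $n$ times.

There are at most $2S^2L$ milestones, and the algorithm *certifies* them one at a time. Let $T(s)$ be the largest certified $T$ for $s$, or $0$ if there is none. Let $n(s,s')$ be the largest certified $n$, or $1$ if there is none. Let $\tau$ be the number of transitions made when an uncertified milestone first occurs, or $H$ if none occurs.

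> **Algorithm 1 (Framework).** Set $p=\eta/(8S^2L)$, $\iota=C\ln(SHQ/(\eta\delta))$ for a large constant $C$, and $M=\lceil64S^3\iota^2/p^3\rceil$. Start with nothing certified, and repeat the following pass.
>
> 1. Run the solver from scratch. To answer a query $e$ at a state $s$ with $T(s)>0$, play $M$ episodes. In each, follow the strategy stored for $\mathsf{Reach}(s,T(s))$ until reaching $s$. Then alternate between executing $e$ and following the return strategy stored for $\mathsf{Count}(s,s',n(s,s'))$, where $s'$ is the state just reached. Abandon the episode if there is no such strategy or it fails. Answer with the empirical law of these executions of $e$. If $T(s)=0$ or there are no samples, answer arbitrarily.
> 2. Look for a strategy $\sigma$ and an uncertified milestone that occurs by time $\tau$ with $\widehat{\mathbb P}^\sigma$-probability at least $2p$. If there is none, output the solver's policy.
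> 3. For a $\mathsf{Reach}$ milestone, store $\sigma$. For $\mathsf{Count}(s,s',n)$, play $\sigma$ until some episode attains the milestone by time $\tau$, aborting after $\lceil\iota/p\rceil$ attempts, and store the return strategy described below. Certify the milestone.

The *return strategy* starts at $s'$. It picks uniformly one of the first $n$ occurrences of $s\to s'$ in the successful episode, and continues $\sigma$ from that recorded history until it reaches $s$. It fails if the resumed episode runs out of steps first.

**Common notations.** An *atom* is a product law $x=x_1\times\dots\times x_m$ on joint actions. To *probe* $x$ at $s$ is to make the $mA$ queries $e=(s,i,\delta_b\times x_{-i})$, for $i\in[m]$ and $b\in[A]$, and to add $x$ to a set $\mathcal X_s$. Here $\delta_b$ is the point mass at $b$. For $w\in\mathbb R^{\mathcal S}$, put
$$q_i(s,x,b;w)=\widehat P_e(c=1)+\sum_{s'}\widehat P_e(s',0)\,w(s').$$

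Given $w_1,\dots,w_m\in[0,1]^{\mathcal S}$, the routine $\mathtt{Stage}(s,(w_i),\zeta)$ of Lemma 10 probes $O(mA^2\log(mA/\zeta))$ atoms. It returns a law $\mu$ on $\mathcal X_s$ such that, for all $i$ and all $\phi:[A]\to[A]$,
$$\mathbb E_{x\sim\mu,\ a\sim x_i}\big[q_i(s,x,\phi(a);w_i)-q_i(s,x,a;w_i)\big]\le\zeta.\tag{1}$$
To *play* $\mu$ is to draw a hidden atom $x\sim\mu$ and recommend a joint action drawn from $x$.

### 4.1 Backward induction for Markov equilibria

> **Algorithm 2 (Markov solver).** Set $V_{i,H+1}=0$. For $h=H,\dots,1$ and each $s$, set
> $$\mu_{h,s}=\mathtt{Stage}(s,(V_{i,h+1}),\eta/H),\qquad V_{i,h}(s)=\mathbb E_{x\sim\mu_{h,s},\,a\sim x_i}\,q_i(s,x,a;V_{i,h+1}).$$
> Output the policy that plays $\mu_{h,s}$ at $(h,s)$.

If $A^m\le HmA^3$, the solver instead queries every pure joint action for every $(s,i)$. It then answers its own probes by averaging.

### 4.2 Threats and a random clock

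Set
$$\alpha=\frac\eta{8L},\quad U=\Big\lceil\frac{200mS}\alpha\Big\rceil,\quad W=U^2,\quad K=3U^3,\quad J=KL,\quad D=JS,\quad\zeta=\frac\alpha{2KH}.$$

**Clock construction.** For $0\le\ell<L$, *level* $\ell$ consists of the indices $\ell K<j\le(\ell+1)K$, and these have $\lambda_j=2^{-\ell}$. After each step, the clock moves from $j$ to $j-1$ with probability $\lambda_j$. Its expected remaining duration is $t_j=\sum_{j'\le j}1/\lambda_{j'}$. Note that $H\le t_J\le2KH$.

**Punishment values.** For $v\in\mathbb R^{[J]\times\mathcal S}$, let $v(0,\cdot)=0$ and $v^{[j]}=(1-\lambda_j)v(j,\cdot)+\lambda_jv(j-1,\cdot)$. Define
$$(F_iv)(j,s)=\min_{\mu\text{ on }\mathcal X_s}\ \max_{b\in[A]}\ \mathbb E_{x\sim\mu}\,q_i(s,x,b;v^{[j]}).\tag{2}$$
This operator has a unique fixed point $v_i^\star$ (Lemma 11). Both $F_i$ and $v_i^\star$ change as the sets $\mathcal X_s$ grow.

**Policy solver.** For a finite nonempty set $\mathcal C\subset[0,1]^D$, a point $v$ and a coordinate $z$, let
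$$\mathcal C(v,z)=\Big\{u\in\mathcal C:\ u(z)-v(z)=\max_{z'}\big(u(z')-v(z')\big)\ge0\Big\}.$$
Call $v$ *balanced* if $|\mathcal C(v,z)|\ge|\mathcal C|/(D+1)$ for all $z$, and $u\le v$ for some $u\in\mathcal C$. Such a point exists by Lemma 7, and it lies in $[0,1]^D$.

> **Algorithm 3 (Threat solver).** Probe one atom at each state and set every $\mathcal C_i=\emptyset$. Repeat:
>
> 1. Refill each empty $\mathcal C_i$ with all $u\in(\zeta\mathbb Z\cap[0,1])^D$ such that $u\ge v_i^\star-\alpha$. Let $v_i$ be balanced for $\mathcal C_i$.
> 2. For all $(j,s)$, set $\mu_{j,s}=\mathtt{Stage}(s,(v_i^{[j]}),\zeta)$.
> 3. If $F_iv_i\ge v_i-\zeta$ for all $i$, stop. Otherwise pick $(i,z)$ with $(F_iv_i)(z)<v_i(z)-\zeta$ and delete $\mathcal C_i(v_i,z)$ from $\mathcal C_i$.

**Output policy.** In each level $\ell$, choose a window $[j_\ell-W,j_\ell+W]$ on which every $v_i^\star(\cdot,s)$ varies by at most $\alpha$ (Lemma 13). Start the clock at the least $j$ with $t_j\ge H$. When exactly $t_{j_\ell}$ steps remain, reset it to $j_\ell$.

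While everyone has obeyed, play $\mu_{j,s}$. Once a first player $i$ disobeys, play a minimizer in (2) for $v_i^\star$ at every later step, except that $i$ is recommended a fixed action. Play arbitrarily while $j=0$.

## 5 Sample Complexity Lower Bound

A Markov policy must behave the same way at a given step and state, no matter when the state was entered. We use this to force its behavior at certain states to oscillate in time. Other players then have an incentive to report the phases of the oscillations. Their reports take many distinct values, and one last player must learn an unrelated bit for each value.

**Theorem 3.** *For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds for all $m,H\ge1/c$ and $\varepsilon\le c/m^3$. Suppose an algorithm outputs a Markov policy after fewer than*
$$\min\{H^{1-\gamma},\ 2^{cm}\}$$
*episodes. Then on some game with $A=2$ and $S\le m$, its output fails to be an $\varepsilon$-CCE with probability at least $1/2$.*

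We make three remarks. ① Taking $m=\Theta(\log H)$ rules out a Markov version of Theorem 1. ② The same choice shows that the exponent of $H$ in Theorem 2 is optimal among bounds polynomial in $S,m,A,1/\varepsilon$. ③ Rewards below are paid on transitions. Adding payout states and one more step makes them deterministic and known.

### 5.1 Hard instance construction

Fix $\kappa=1/100$ and $\varphi=1/10$. The absolute constants $N,\Lambda,\rho_0$ and the integers $q,d$ are chosen in Appendix B.4. Identify $\mathbb C$ with $\mathbb R^2$, with inner product $\langle\cdot,\cdot\rangle$. Put
$$\omega_j=e^{2\pi\mathrm ij/N},\qquad\beta_r=e^{\pi\mathrm ir/q},\qquad\rho_k=\rho_0q^{-k-1},\qquad w_0=\Lambda,\quad w_1=\dots=w_N=1/N .$$

#### 5.1.1 The game layout

There are *quitters* $0,\dots,N$, *readers* $(k,r)\in[d]\times[q]$, and one *guesser*. Any other players are dummies. All actions lie in $\{0,1\}$. The only unknown is a function $f:\{0,1\}^{dq}\to\{0,1\}$.

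#### 5.1.2 The detailed model

**States.** There is an initial *hub*, there are *oscillators* $g_1,\dots,g_d$, and there is an absorbing sink.

**Transitions.** At each step the game leaves the hub with probability $1/H$. It then takes one of three equally likely branches.

1. It moves to a uniformly random oscillator.
2. It selects a uniformly random reader $(k,r)$. If that reader played $1$, the game moves to $g_k$. Otherwise it moves to the sink and pays that reader $1/2$.
3. It moves to the sink. The guesser is paid $1$ if its action equals $f$ of the readers' actions.

At $g_k$, the game *exits through quitter $j$* to the sink with probability $\rho_kw_ja_j$, where $a_j$ is the action of $j$. Otherwise it stays at $g_k$.

**The rewards.** An exit from $g_k$ through $j$ pays:

- $1/2$ to quitter $j$;
- $1$ to quitter $0$, if $j\ne0$;
- $\frac12+\frac14\big(\kappa-\langle e^{-\mathrm i\varphi}\omega_l,\omega_j\rangle\big)$ to each quitter $l\notin\{0,j\}$;
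- $\frac12(1+\langle\beta_r,\omega_j\rangle)$ to each reader $(k,r)$.

All other rewards are zero. Each player is paid at most once, so total rewards are at most $1$.

## 6 Conclusion

Correlated equilibria of general-sum Markov games can be learned without a polynomial cost in the horizon or an exponential cost in the number of players. For Markov equilibria one of the two costs is unavoidable, and the optimal curse-free exponent of $H$ is $1$.

Our algorithms are centralized and are not computationally efficient. Their dependence on $S,m,1/\varepsilon$ is probably far from optimal. It also remains open whether Theorem 1 holds for history-dependent policies that cannot observe the other players' actions.

## A Technical lemmas

**Lemma 4** (Grünbaum, 1960). *A halfspace whose boundary contains the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.*

**Lemma 5** (Cover and Thomas, 2006, Theorem 11.2.1). *If $\widehat P$ is the empirical law of $n$ independent samples from a law $P$ on $k$ points, then $\Pr[\mathrm{KL}(\widehat P\|P)>a]\le(n+1)^ke^{-na}$.*

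**Lemma 6.** *(a) If $0\le g\le1$, then $\mathbb E_Pg\le2\mathbb E_{\widehat P}\,g+2\,\mathrm{KL}(\widehat P\|P)$.*

*(b) Let $Y_l\in[0,1]$ be $\mathcal F_{l+1}$-measurable for a filtration $(\mathcal F_l)$. With probability at least $1-e^{-a}$, we have $\sum_{l\le n}\mathbb E[Y_l\mid\mathcal F_l]\le2\sum_{l\le n}Y_l+2a$.*

*Proof.* Any $Y\in[0,1]$ satisfies $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. For (a), combine this with the Donsker–Varadhan inequality $-\mathbb E_{\widehat P}\,g\le\mathrm{KL}(\widehat P\|P)+\ln\mathbb E_Pe^{-g}$. For (b), apply Markov's inequality to $\exp\sum_l(\mathbb E[Y_l\mid\mathcal F_l]/2-Y_l)$, whose mean is at most $1$. ∎

**Lemma 7.** *Every finite nonempty $\mathcal C\subset[0,1]^D$ has a balanced point.*

*Proof.* For $u$ uniform in $\mathcal C$, consider the convex function
$$\Phi(v)=\mathbb E\Big(\max_z\big(u(z)-v(z)\big)\Big)^++\frac1{D+1}\sum_zv(z).$$
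Up to a bounded term, this is the maximum minus the mean of the $D+1$ numbers $0,-v(1),\dots,-v(D)$. So $\Phi$ is coercive and has a minimizer $v$.

The derivative of $\Phi$ at $v$ in the direction that decreases $v(z)$ is $\Pr[u\in\mathcal C(v,z)]-1/(D+1)$. In the all-ones direction it is $\Pr[u\le v]-1/(D+1)$. Both are nonnegative. ∎

## B Skipped proofs

### B.1 Analysis of the framework

**Lemma 8.** *Algorithm 1 uses $O(QS^{11}L^4\iota^2/\eta^3)$ episodes. With probability at least $1-\delta$ it does not abort, and in its last pass $\mathrm{TV}(\mathbb P^\sigma,\widehat{\mathbb P}^\sigma)\le\eta$ for every strategy $\sigma$.*

By convexity, the same bound holds for randomized strategies.

*Proof.* There are at most $2S^2L+1$ passes, each with at most $QM+\lceil\iota/p\rceil$ episodes. This gives the count. We maintain two invariants.

- **(I1)** The strategy stored for a $\mathsf{Reach}$ milestone attains it with true probability at least $p$.
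- **(I2)** The return strategy for $\mathsf{Count}(s,s',n)$ satisfies $\mathbb E\min\{1,R/T(s)\}\le\iota/n$, where $R$ is its duration and $R=\infty$ on failure. Also $n\le2T(s)$.

Both remain true when $T(s)$ grows. Assume they hold at the start of a pass.

*Number of samples.* Let $e$ be a query at $s$, with $T=T(s)>0$. Define
$$\mathsf{esc}(e)=\mathbb E_{(s',c)\sim P_e}\frac1{n(s,s')},$$
and define $\widehat{\mathsf{esc}}(e)$ in the same way from $\widehat P_e$.

A cycle consists of one execution of $e$ and the following return. Ignore the end of the real episode, so that cycles are i.i.d. Give a cycle the cost $\min\{1,(1+R)/T\}$, with $R=\infty$ if no return strategy is stored. By (I2), its mean cost is at most $(\iota+2)\,\mathsf{esc}(e)\le2\iota\,\mathsf{esc}(e)$.

By Markov's inequality, the first $\lfloor1/(4\iota\,\mathsf{esc}(e))\rfloor$ cycles take fewer than $T$ steps with probability at least $1/2$. In that case there is time for one more execution. By (I1), each episode therefore yields at least $1/(4\iota\,\mathsf{esc}(e))$ samples with probability at least $p/2$. A Chernoff bound gives $N_e\ge Mp/(16\iota\,\mathsf{esc}(e))$ samples in total, except with probability $e^{-Mp/16}$.

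*Accuracy of one answer.* The samples form a prefix of an i.i.d. sequence from $P_e$. Lemma 5 and a union bound over $N_e\le MH$ give, except with probability $e^{-\iota/2}$,
$$\mathrm{KL}(\widehat P_e\|P_e)\le\frac{S\iota}{N_e}\le\frac{p^2}{4S^2}\,\mathsf{esc}(e).$$
Lemma 6(a) then gives $\mathsf{esc}(e)\le4\,\widehat{\mathsf{esc}}(e)$. Hence $\mathrm{KL}(\widehat P_e\|P_e)\le(p^2/S^2)\,\widehat{\mathsf{esc}}(e)$.

*Accuracy up to time $\tau$.* None of the first $\tau$ transitions leaves a state with $T(s)=0$. Each transition $s\to s'$ occurs at most $2n(s,s')$ times among them. So for any $\sigma$, the chain rule bounds the divergence between the stopped trajectories by
$$\widehat{\mathbb E}^\sigma\sum_{h\le\tau}\mathrm{KL}(\widehat P_{e_h}\|P_{e_h})\le\frac{p^2}{S^2}\,\widehat{\mathbb E}^\sigma\sum_{h\le\tau}\frac1{n(s_h,s_{h+1})}\le2p^2 .$$
By Pinsker's inequality, their total variation distance is at most $p$.

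Suppose step 2 finds nothing. Then under every $\widehat{\mathbb P}^\sigma$, an uncertified milestone occurs with probability at most $2p\cdot2S^2L=\eta/2$. The full trajectories are thus within distance $p+\eta/2\le\eta$.

*Preserving the invariants.* Otherwise the milestone found occurs by time $\tau$ with true probability at least $p$. This proves (I1).

For $\mathsf{Count}(s,s',n)$, some attempt succeeds except with probability $e^{-\iota}$. In that attempt, $s$ is first visited strictly before time $\tau$, and so with fewer than $2T(s)$ steps left. In particular $n\le2T(s)$.

In any attempt, let $R_l$ be the time to return to $s$ after the $l$-th transition $s\to s'$. Put $Y_l=\min\{1,R_l/T(s)\}$, or $Y_l=0$ if that transition does not occur. Let $\mathcal F_l$ be the history up to that transition, or the whole episode if it does not occur.

The successful attempt has $\sum_{l<n}R_l<2T(s)$, so $\sum_{l\le n}Y_l\le3$. Apply Lemma 6(b) to every attempt with $a=\iota/2-3$. It gives $\sum_{l\le n}\mathbb E[Y_l\mid\mathcal F_l]\le\iota$ in the successful one. By time-homogeneity, this is (I2).

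For large $C$, all the failure probabilities sum to at most $\delta$. ∎

### B.2 Lemmas shared by the two solvers

Fix the output policy of either solver and a player $i$. Player $i$ *wins* if at least one of its coins $c\sim\mathrm{Bernoulli}(\varepsilon r_i)$ equals $1$.

In the *estimated game of $i$*, the player sees the step, the state, the clock, whether punishment has begun, and whether it has won. It chooses a map $\phi:[A]\to[A]$. The atom $x$ and the recommendation $a$ are then drawn, and the outcome follows $\widehat P_e$ for $e=(s,i,\delta_{\phi(a)}\times x_{-i})$.

**Lemma 9.** *Assume the conclusion of Lemma 8. If no player can raise its winning probability in its estimated game by more than $\eta$, then the policy is an $\varepsilon$-CE.*

*Proof.* Total rewards are at most $1$, so
$$\varepsilon\sum_hr_{i,h}-\frac{\varepsilon^2}2\le1-\prod_h(1-\varepsilon r_{i,h})\le\varepsilon\sum_hr_{i,h}.\tag{3}$$
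In the true game, reveal the listed information to the deviator. This can only help it. Maximizing the winning probability is then an MDP with this information as the state and $\phi$ as the action. Some optimal deviation therefore uses no other information.

Both this deviation and obedience induce randomized strategies. By Lemma 8, the true gain in winning probability is at most $3\eta$. By (3), the gain in reward is at most $(3\eta+\varepsilon^2/2)/\varepsilon=\varepsilon$. ∎

**Lemma 10.** *For $\zeta\le1/2$, guarantee (1) can be met with $O(mA^2\log(mA/\zeta))$ probes, whatever the answers are.*

*Proof.* Let $n=mA^2$ and $\xi=\zeta/A$. A probed atom $x$ determines a vector $g(x)\in[-1,1]^n$ by
$$g_{i,a,b}(x)=x_i(a)\big(q_i(s,x,b;w_i)-q_i(s,x,a;w_i)\big).$$
It suffices to find $\mu$ with $\mathbb E_\mu\,g\le\xi$.

Start with the body $[0,1]^n$. Given its centroid $y$, let $x_i$ be stationary for the continuous-time chain on $[A]$ with rates $y_{i,a,b}$. Probe $x$. Stationarity gives $\langle y,g(x)\rangle=0$ for any answers. If $g(x)=0$, return $x$. Otherwise intersect the body with $\{y':\langle y',g(x)\rangle\ge0\}$ and repeat. By Lemma 4, the volume is below $(\xi/n)^n$ after $\lceil3n\ln(n/\xi)\rceil$ rounds.

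Suppose no mixture of the probed atoms works. The minimax theorem gives a probability vector $y^\star$ with $\langle y^\star,g(x)\rangle>\xi$ for all of them. Every point of the cube within $\ell_\infty$-distance $\xi/n$ of $y^\star$ then survives all cuts. This contradicts the volume bound. ∎

**Proof of Theorem 2.** In the estimated game, $V_{i,h}(s)$ is the winning probability under obedience. By (1) and backward induction, a deviation from step $h$ onward gains at most $(H-h+1)\eta/H$. The solver makes $Q=\widetilde O(S\min\{Hm^2A^3,mA^m\})$ queries. Answers obtained by averaging correspond to randomized strategies over the pure queries. Lemmas 8 and 9 finish the proof. ∎

### B.3 Proof of Theorem 1

The operator $F_i$ is monotone and satisfies $F_i(v+a)\le F_iv+a$ for scalars $a\ge0$. It can only decrease when atoms are added.

**Lemma 11.** *$F_i$ has a unique fixed point $v_i^\star$. It lies in $[0,1]^D$, is nondecreasing in $j$, and can only decrease when atoms are added. If $F_iv\ge v-a$ with $a\ge0$, then $v\le v_i^\star+at_J$.*

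*Proof.* Write $(F_iv)(j,\cdot)=\mathcal Tv^{[j]}$. Given $v_i^\star(j-1,\cdot)$, the map $w\mapsto\mathcal T\big((1-\lambda_j)w+\lambda_jv_i^\star(j-1,\cdot)\big)$ is a monotone $(1-\lambda_j)$-contraction that preserves $[0,1]^{\mathcal S}$. Existence and uniqueness follow by induction on $j$.

Suppose $\mathcal Tv_i^\star(j-1,\cdot)\ge v_i^\star(j-1,\cdot)$, which holds for $j=1$. The iterates of the contraction started at $v_i^\star(j-1,\cdot)$ then increase, so $v_i^\star(j,\cdot)\ge v_i^\star(j-1,\cdot)$. Consequently $\mathcal Tv_i^\star(j,\cdot)\ge\mathcal T(v_i^\star)^{[j]}=v_i^\star(j,\cdot)$, which continues the induction.

For the last claim, let $b_j=\max_s(v(j,s)-v_i^\star(j,s))^+$. Then $b_j\le a+(1-\lambda_j)b_j+\lambda_jb_{j-1}$, so $b_j\le at_j$. Applying this with $a=0$ to an old operator and a newer fixed point shows that fixed points decrease. ∎

**Lemma 12.** *Whatever the answers are, Algorithm 3 stops after $\widetilde O(mD^3/\alpha)$ rounds. At that time $\|v_i-v_i^\star\|_\infty\le\alpha$ and*
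$$\mathbb E_{x\sim\mu_{j,s},\,a\sim x_i}\,q_i(s,x,a;v_i^{[j]})\ge v_i(j,s)-2\zeta\qquad\text{for all }i,j,s.\tag{4}$$

*Proof.* A deletion removes at least a $1/(D+1)$ fraction of $\mathcal C_i$. So $\widetilde O(D^2)$ deletions empty it.

Consider a moment when $\mathcal C_i$ becomes empty. Let $u$ be the current $v_i^\star$ rounded down to the grid. Then $F_iu\ge v_i^\star-\zeta\ge u-\zeta$. This also holds for all earlier versions of $F_i$, since they are larger.

Suppose $u$ was deleted as part of some $\mathcal C_i(v_i,z)$. Put $a=u(z)-v_i(z)\ge0$, so that $u\le v_i+a$. At the time of that deletion,
$$(F_iu)(z)\le(F_iv_i)(z)+a<u(z)-\zeta,$$
which is a contradiction.

Hence $u$ was not included at the last refill. Some coordinate of $v_i^\star$ has therefore dropped by at least $\alpha-\zeta\ge\alpha/2$ since then. This can happen at most $2D/\alpha$ times per player, which bounds the number of rounds.

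At termination, $v_i$ dominates a point of $\mathcal C_i$, so $v_i\ge v_i^\star-\alpha$. Lemma 11 gives $v_i\le v_i^\star+\zeta t_J\le v_i^\star+\alpha$. Finally, (1) for constant maps $\phi$ shows that the left side of (4) is at least $(F_iv_i)(j,s)-\zeta$. The stopping rule gives (4). ∎

Say that the clock *fails* if it reaches $0$ while steps remain, or if it lies outside the relevant window at a reset.

**Lemma 13.** *The windows exist. The clock fails with probability at most $L\alpha$, and otherwise it ends the episode at $0$.*

*Proof.* Each level contains $U$ disjoint windows. The $mS$ functions $v_i^\star(\cdot,s)$ are monotone with values in $[0,1]$. So on some window their total variation is at most $mS/U\le\alpha$.

Consider the stretch of $n$ steps that ends at the reset to $j_\ell$ and begins at the previous reset or at the start of the episode. It begins at an index $j\ge j_\ell$ of level at most $\ell+1$, with $0\le t_j-t_{j_\ell}-n<2^{\ell+1}$.

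The time to descend from $j$ to an index $j'$ of level $\ell$ is a sum of independent geometric variables. It has mean $t_j-t_{j'}$ and variance at most $2K4^{\ell+1}$. For $j'=j_\ell-W$, the mean is at least $n+W2^\ell$. For $j'=j_\ell+W<j$, it is at most $n-(W-2)2^\ell$. By Chebyshev's inequality, the stretch fails with probability at most $16K/(W-2)^2\le192/U\le\alpha$.

In level $0$ the clock is deterministic. After the last reset, or from the start if there is no reset, it equals the number of remaining steps. ∎

**Proof of Theorem 1.** Work in the estimated game of player $i$. Compare a deviating run with an obedient run that shares its clock. If the clock fails, stop both runs, and give payoff $0$ to the deviating run and $1$ to the obedient run. Otherwise the payoff is the indicator of winning. This convention changes the gain by at most $2L\alpha$.

Couple the runs until the first step $\chi$ at which the player disobeys without having won. If there is no such step, the deviation gains nothing. Otherwise let $(j,s,x)$ be the clock, state and atom at step $\chi$. Let $a$ be the recommendation and $b$ the action played.

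*The deviating run.* After step $\chi$, consider the potential that equals $1$ if the player has won and $v_i^\star(\text{clock},\text{state})$ otherwise. On failure, set it to the payoff. By (2) it is a supermartingale, apart from at most $L$ resets that each change it by at most $\alpha$. It ends at the payoff. So the conditional expected payoff is at most
$$q_i(s,x,b;(v_i^\star)^{[j]})+L\alpha\le q_i(s,x,b;v_i^{[j]})+(L+1)\alpha .$$

*The obedient run.* Use the same potential with $v_i$ in place of $v_i^\star$. By (4) it loses at most $2\zeta$ per step in expectation. By Lemma 12 it loses at most $3\alpha$ per reset. So the conditional expected payoff is at least
$$q_i(s,x,a;v_i^{[j]})-3L\alpha-2\zeta H.$$

*The step of the deviation.* The event $\{\chi\ge h\}$ is determined before step $h$, and the difference of the two $q_i$ terms vanishes when $b=a$. By (1), each $h$ contributes at most $\zeta$ to its expectation.

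The total gain is therefore at most
$$2L\alpha+(4L+1)\alpha+3\zeta H\le8L\alpha=\eta .$$
By Lemma 9 the policy is an $\varepsilon$-CE.

Lemmas 10 and 12 give $Q=\widetilde O(m^3A^3D^4/\alpha)$, where $D=\widetilde O(m^3S^4/\eta^3)$. By Lemma 8, the number of episodes is $\widetilde O(m^{15}S^{27}A^3/\varepsilon^{32})$. ∎

### B.4 Proof of the lower bound

Notation in this subsection is independent of B.1–B.3. The letter $C$ denotes absolute constants, which may depend on $N,\Lambda,\rho_0$. Constants written $C_0$ do not depend on these. We set $\rho_0=\kappa/(2\Lambda+2)$.

#### B.4.1 One oscillator

Fix a Markov policy and an oscillator $g_k$, and write $\rho=\rho_k$. Let $x_j(t)$ be the probability that quitter $j$ plays $1$ at $(t,g_k)$. Exit probabilities are additive in the actions, so only these marginals matter.

Starting from $(t,g_k)$, let $p_j(t)$ be the probability of exiting through $j$, and let $p_\perp(t)$ be the probability of never exiting. Put $p_+=\sum_{j\ge1}p_j$ and $z=\sum_{j\ge0}p_j\omega_j$. Then
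$$z(t)-z(t+1)=\rho\sum_jw_jx_j(t)\big(\omega_j-z(t+1)\big),\qquad|z(t)-z(t+1)|\le\kappa q^{-k-1}.\tag{5}$$

Write the value of quitter $j$ at $(t,g_k)$ as $\frac12+\frac14u_j(t)$. The rewards give
$$u_0=2(p_+-p_\perp),\qquad u_l=\kappa-\langle e^{-\mathrm i\varphi}\omega_l,z\rangle+(\cos\varphi-\kappa)p_l-(2+\kappa)p_\perp\quad(l\ge1).\tag{6}$$

Suppose quitter $j$ replaces $x_j$ by $x'_j$. By telescoping, its gain from $(t,g_k)$ is
$$\frac{\rho w_j}4\sum_{t'\ge t}\Pr[\text{the deviating run is at }g_k\text{ at step }t']\,\big(x_j(t')-x_j'(t')\big)\,u_j(t'+1).\tag{7}$$
Let $\Delta(t)$ be the sum over quitters of their largest gains from $(t,g_k)$. Each of these gains is nonnegative.

**Lemma 14.** *There are absolute constants $N,\Lambda$ such that the following holds for all sufficiently small $\theta>0$. All but $C\big(\sum_{t=2}^H\Delta(t)+\ln(1/\theta)/\rho\big)$ steps $t\in[H]$ are* good*, meaning that*
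$$p_\perp(t+1)\le\theta,\qquad|z(t+1)|\ge2\kappa,\qquad\arg\frac{z(t)}{z(t+1)}\ge\frac\rho{100}.$$

*Proof.* **Step 1: an exit is likely.** Consider the last $\lceil1/(\rho\sqrt\Lambda)\rceil$ steps, and let $t_1$ be the first of them. From $t_1$, quitter $0$ has value $\frac12(1-p_\perp+p_+)$, where $p_+\le2/\sqrt\Lambda$. By always playing $1$, it gets at least $\frac12(1-e^{-\sqrt\Lambda})$. So it can gain at least $\frac12(p_\perp(t_1)-3/\sqrt\Lambda)$. Multiplying by the probability of reaching $t_1$ from $t$ gives
$$p_\perp(t)\le2\Delta(t)+3/\sqrt\Lambda\qquad\text{for }t\le H+1-1/\rho.\tag{8}$$

**Step 2: $z$ avoids the origin.** Let $\psi=(3\kappa-|z|)^+$ and $h_j=\rho w_jx_j(t)$. We claim that
$$\psi(t)\le\Big(1-\sum_jh_j\Big)\psi(t+1)+250\sum_jh_j\big(u_j^++3p_\perp\big)(t+1).\tag{9}$$
If $|z(t+1)|\ge4\kappa$, then $\psi(t)=0$ by (5).

Otherwise, let $y$ be a unit vector along $z(t+1)$, chosen arbitrarily if $z(t+1)=0$. Projecting (5) onto $y$ gives
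$$3\kappa-|z(t)|\le\Big(1-\sum_jh_j\Big)\psi(t+1)+\sum_jh_j\big(3\kappa-\langle\omega_j,y\rangle\big).$$
Each bracket in the last sum is at most $1.03$. It suffices to show that $u_j+3p_\perp\ge0.48\kappa$ at time $t+1$ whenever the bracket is positive.

For $j\ge1$, this follows from (6), because $\langle e^{-\mathrm i\varphi}\omega_j,z\rangle\le4\kappa(3\kappa+\varphi)=0.52\kappa$. For $j=0$, we have $p_0-p_+\le\mathrm{Re}\,z<4\kappa$, so $u_0+3p_\perp\ge1-4\kappa$. This proves (9).

Now unroll (9) from $t$. Let $\tau$ be the exit step and $j$ the exiting quitter. The deviations "play $0$ whenever $u_j(t'+1)>0$" only increase the probability of staying at $g_k$. So (7) gives
$$\mathbb E[u_j^+(\tau+1);\ \tau\le H]\le4\Delta(t).$$
Also $p_\perp(t)=\Pr[\tau\ge t']\,p_\perp(t')$, and each step exits with probability at most $1/2$. Hence $\Pr[\tau\le H,\ p_\perp(\tau+1)\ge a]\le2p_\perp(t)/a$. Taking $a=\sqrt{p_\perp(t)}$ gives
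$$\psi(t)\le C_0\big(\Delta(t)+\sqrt{p_\perp(t)}\big).\tag{10}$$

**Step 3: most steps are near best responses.** Define
$$\mathrm{reg}(t)=\sum_jw_j\big[x_j(t)\,u_j^+(t+1)+(1-x_j(t))\,u_j^-(t+1)\big].$$
Apply (7) with $x'_j(t')=\mathbb 1[u_j(t'+1)<0]$. This gives
$$\Delta(t)\ge\frac\rho4\sum_{t'\ge t}\big(1-(\Lambda+1)\rho\big)^{t'-t}\,\mathrm{reg}(t').$$
Summing over $t\ge2$ yields $\sum_{t\ge2+1/\rho}\mathrm{reg}(t)\le8(\Lambda+1)\sum_{t\ge2}\Delta(t)$.

For a small constant $c_1$, call $t$ *regular* if $t\le H-1/\rho$, $\Delta(t+1)\le c_1$ and $\mathrm{reg}(t)\le c_1$. All but $C(\sum_{t\ge2}\Delta(t)+1/\rho)$ steps are regular. If $\Lambda$ is large and $c_1$ is small, (8) and (10) give $|z(t+1)|\ge2\kappa$ at every regular step.

**Step 4: best responses rotate $z$.** Fix a regular $t$. Evaluate $z,u,p$ at $t+1$, and let $y=z/|z|$. For $l\ge1$, put $\tilde u_l=\kappa-\langle e^{-\mathrm i\varphi}\omega_l,z\rangle$ and $x_l^\star=\mathbb 1[\tilde u_l<0]$. By (6),
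$$\frac1N\sum_{l\ge1}|x_l-x_l^\star|\,|\tilde u_l|\le c_1+\frac1N+3p_\perp .$$
Since $|z|\ge2\kappa$, for $a\le\kappa/2$ at most a $C_0(a+1/N)$ fraction of the $l$ have $|\tilde u_l|\le a$. Therefore
$$\frac1N\sum_{l\ge1}|x_l-x^\star_l|\le C_0\Big(a+\frac1N\Big)+\frac{c_1+1/N+3p_\perp}a .$$
Choose $a$ small, then $N,\Lambda$ large and $c_1$ small. By (8), the right side is at most $1/1000$.

The points $\omega_l$ with $x_l^\star=1$ form an arc centered at angle $\arg z+\varphi$. Its half-width is $\vartheta=\arccos(\kappa/|z|)\in[\pi/3,\pi/2]$. Up to $C_0/N$, the averages of $x_l^\star$ and of $x_l^\star\langle\omega_l,\mathrm iy\rangle$ are $\vartheta/\pi\ge1/3$ and $\sin\varphi\sin\vartheta/\pi\ge0.027$. Hence
$$\frac1N\sum_{l\ge1}x_l\ge\frac14,\qquad\frac1N\sum_{l\ge1}x_l\langle\omega_l,\mathrm iy\rangle\ge\frac1{50}.\tag{11}$$

**Step 5: quitter $0$ does not interfere.** Discard the last $\lceil4\ln(1/\theta)/\rho\rceil$ regular steps. By the first part of (11), the remaining ones have $p_\perp(t+1)\le\theta$. Since $|\mathrm{Im}\,z|\le p_+=u_0/2+p_\perp$,
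$$\Lambda x_0\,|\langle\omega_0,\mathrm iy\rangle|\le50\Lambda x_0p_+\le25c_1+50\Lambda\theta\le\frac1{100}.$$
By (5) and (11), $\langle z(t),\mathrm iy\rangle\ge\rho/100$. Since $|z(t)|\le1$, the step is good. ∎

#### B.4.2 Proof of Theorem 3

Let $q$ be a large constant depending on $\gamma$. Let $d$ be the largest integer with $qd+N+2\le m$ and $q^{d+5}d^2\le H$. Put $\theta=1/(q^2d)$. For small enough $c$ we have $d\ge1$ and $\varepsilon\le\theta^3$.

Call a Markov policy *consistent* if no quitter or reader gains more than $\varepsilon$ by a coarse deviation. This property does not depend on $f$. Fix a consistent policy.

**Most steps are good.** For $2\le t\le H$, the game enters $g_k$ at step $t$ with probability at least $1/(3edH)$. A quitter's action at the hub is irrelevant, and one Markov best response is optimal from every $(t,g_k)$. Hence $\sum_{t\ge2}\Delta(t)\le Cd\varepsilon H$. By Lemma 14, each oscillator has at most $C\theta H$ bad steps.

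Let $H'$ be the largest multiple of $q^{d+1}$ that is at most $H$, so $H'\ge(1-\theta^2)H$. For $0\le k\le d$, split $[H']$ into consecutive *$k$-blocks* of length $q^{k+1}$.

**The phase does not linger.** Fix $k\ge1$ and a $k$-block in which a fraction $b$ of the steps are bad for $g_k$. Fix an arc $\Gamma$ of length $|\Gamma|\le\pi/2$. We claim that
$$\text{the fraction of the block that is good and has }\arg z_k(t+1)\in\Gamma\text{ is at most }C\big(|\Gamma|+b+q^{-k-1}\big).\tag{12}$$

Suppose there are $n\ge1$ such steps. By (5), $z_k$ stays within $\kappa$ of a point of modulus at least $2\kappa$ throughout the block. So $\arg z_k$ has a continuous branch there, and it changes by at most $C\rho_k$ per step. Between the first and last of the $n$ steps, its net change is at most $|\Gamma|$. Every good step turns it in the same direction. Thus
$$(n-1)\rho_k/100-C\rho_kb\,q^{k+1}\le|\Gamma|,$$
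which gives (12).

**The readers report the phases.** The lines $\langle\beta_r,\cdot\rangle=0$ cut the plane into $2q$ sectors. Let $Y_k(t)$ be a sector containing $z_k(t+1)$, and let $Y=(Y_1,\dots,Y_d)$. Let $a^\star(t)$ be the profile in which reader $(k,r)$ plays $1$ exactly when $\langle\beta_r,\cdot\rangle$ is positive inside $Y_k(t)$. Distinct values of $Y(t)$ give distinct profiles.

Call $t$ *clear* if it is good for all oscillators and $|\langle\beta_r,z_k(t+1)\rangle|\ge2\theta$ for all $k,r$. For each $k$, apply (12) to $2q$ arcs of length $C\theta$. The fraction of unclear steps in $[H]$ is at most
$$\theta^2+\sum_{k=1}^dCq\,(\theta+q^{-k-1})\le C/q .$$

Reader $(k,r)$ is selected at step $t$ with probability at least $1/(3eqdH)$. When it is selected, the advantage of action $1$ is $\frac12\big(\langle\beta_r,z_k\rangle-p_\perp\big)(t+1)$. At a clear step, departing from $a^\star(t)$ therefore costs it at least $\theta/2$.

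Let $\mathrm{err}(t)$ be the probability that the readers do not play $a^\star(t)$ at the hub at step $t$. Consistency and a union bound over the readers give
$$\frac1H\sum_t\mathrm{err}(t)\le\frac Cq+\frac{Cq^2d^2\varepsilon}\theta\le\frac1{100}.\tag{13}$$

**There are many phase vectors.** Draw $t$ uniformly from $[H']$, and let $B_k$ be its $k$-block. Write $\mathrm{Ent}$ for entropy.

By (12), each sector of $g_k$ occupies at most a $C(1/q+b)$ fraction of a $k$-block with bad fraction $b$. The mean of $b$ is at most $C\theta$. Jensen's inequality gives $\mathrm{Ent}(Y_k\mid B_k)\ge\ln q-C$.

In a $(k-1)$-block, $z_k$ moves by at most $\kappa/q$. If the block has a good step, $Y_k$ takes at most three values in it. The other blocks have total probability at most $C\theta$. So $\mathrm{Ent}(Y_k\mid B_{k-1})\le C$.

The blocks are nested, so the chain rule for mutual information gives
$$\mathrm{Ent}(Y)\ge\sum_{k=1}^dI(Y;B_{k-1}\mid B_k)\ge\sum_{k=1}^dI(Y_k;B_{k-1}\mid B_k)\ge d(\ln q-C).$$
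If $n$ values of $Y$ carry probability at least $1/2$, then $\mathrm{Ent}(Y)\le\ln2+\frac12\ln n+\frac d2\ln(2q)$. Hence $n\ge(q/C)^d$.

Choose $q$ so that $q/C\ge q^{1-\gamma/2}\ge2$. By the maximality of $d$, and for small enough $c$,
$$n\ge\min\{H^{1-\gamma},\ 2^{cm}\}.\tag{14}$$

**The guesser fails.** Draw $f$ uniformly at random. An episode takes the third branch at most once, so it depends on at most one value of $f$. Reveal that value to the learner, and let $\mathcal Z$ be the set of revealed inputs. Given the transcript and the output policy, $f$ is uniform outside $\mathcal Z$.

If the output is not consistent, it is not an $\varepsilon$-CCE. Otherwise, (14) and the episode budget show that $a^\star(t)\notin\mathcal Z$ for at least $H'/2\ge0.4H$ steps.

Let $\mathrm{miss}(t)$ be the probability that the guesser's action at the hub at step $t$ differs from $f(a^\star(t))$. Pair $f$ with the function obtained by flipping all its values outside $\mathcal Z$. At least one member of each pair has $\sum_t\mathrm{miss}(t)\ge0.2H$.

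For that member, let the guesser deviate to $f(a^\star(t))$ at step $t$. Its success probability rises by at least $\mathrm{miss}(t)-2\,\mathrm{err}(t)$. The third branch is taken at step $t$ with probability between $1/(3eH)$ and $1/(3H)$. By (13), the gain is at least
$$\frac{0.2}{3e}-\frac{0.02}3>0.01>\varepsilon .$$
The output thus fails with probability at least $1/2$ for a random $f$, and hence for some fixed $f$. ∎
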